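# Reassigning Jobs One at a Time: Logarithmically Many Spare Machines Suffice, and Constantly Many Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online scheduling algorithms with reassignments replace one schedule on $m$ identical machines by another in a single step. In a running system, jobs move one at a time and can only go where there is room. We ask how many empty spare machines are needed to turn one schedule of makespan at most $T$ into another, if jobs may be moved repeatedly and no load may ever exceed $T$.

Our main result is that $O(\log m)$ spare machines and polynomially many moves always suffice, while $\Omega(\sqrt{\log m/\log\log m})$ spare machines can be necessary. If loads up to $(1+\varepsilon)T$ are tolerated, then $O(\log(1/\varepsilon))$ spare machines suffice, and the total size moved grows by only a factor $\mathrm{poly}(1/\varepsilon)$. Hence the robust PTAS of Skutella and Verschae for the makespan can be executed one move at a time. We obtain analogous bounds for machine covering with a bounded number of jobs per machine.

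KEY WORDS: scheduling, reassignment, reconfiguration, bin packing, discrepancy

## 1 Introduction

A schedule assigns $n$ jobs with positive sizes to $m$ identical machines. The load of a machine is the total size of its jobs, and the makespan is the largest load. Skutella and Verschae [14] showed how to maintain a $(1+\varepsilon)$-approximate schedule while jobs arrive and depart. Their *robust PTAS* has reassignment factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$, meaning that the total size reassigned is at most this factor times the total size of arriving and departing jobs. They prove the same for machine covering, where the smallest load is maximized.

These guarantees concern the schedules before and after a reassignment. Skutella and Verschae point out that, in a storage network, the reassignment itself may cause down-time. A single reassignment can be very large. Deppert, Fischer, Mathwieser, and Verschae [2] show that one arrival can force every $(1+\varepsilon)$-competitive makespan algorithm to change $2^{\Omega(1/\varepsilon)}$ machines. When these machines are full, it is unclear how the change can be carried out at all.

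**Migrations with spare machines.** Let $X$ and $Y$ be schedules of the same jobs on $m\ge2$ machines, both of makespan at most $T$. We add $s$ empty *spare* machines. A *move* transfers one job to another machine. A *migration* is a sequence of moves leading from $X$ to $Y$ during which no load exceeds $T$, on original and spare machines alike. Any job may be moved, and it may be moved more than once.

Clearly $m$ spare machines suffice, since we can build $Y$ on them and copy it back. If all jobs have the same size, one suffices. We want to know the number needed in general.

**Related work.** The first robust PTAS, for arrivals only, is due to Sanders, Sivadasan, and Skutella [12]. Whether a migration exists on given machines has been studied as a decision problem by Sirdey, Carlier, Kerivin, and Nace [13], who allow only direct moves, and by Kam, Kamali, Miller, and Nishimura [6]. Hall et al. [4] use additional storage nodes to migrate objects of equal size. We know of no earlier sublinear upper bound or superconstant lower bound on the number of spare machines for arbitrary sizes.

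Our question is closely related to the configuration LP for bin packing. Karmarkar and Karp [7] bounded its additive integrality gap by $O(\log^2\mathrm{OPT})$. After work of Rothvoss [11], Hoberg and Rothvoss [5] improved this to $O(\log \mathrm{OPT})$. Logarithmic lower bounds are known for algorithms restricted to the configurations of a given LP solution [3, 9]. A recent preprint [10] shows that the gap itself is unbounded. We do not use that result.

**Our Contribution.** We show that the answer is polylogarithmic in $m$.

(i) For arbitrary job sizes, there is always a migration with $O(\log m)$ spare machines and $\mathrm{poly}(n,m)$ moves (Theorem 2).

(ii) Some instances need $\Omega(\sqrt{\log m/\log\log m})$ spare machines, however many moves are made. At most four jobs fit on a machine in these instances (Theorem 1).

(iii) If loads up to $(1+\varepsilon)T$ are allowed, then $O(\log(1/\varepsilon))$ spare machines suffice for every $m$. The size moved is within a factor $\mathrm{poly}(1/\varepsilon)$ of that of the one-step reassignment (Theorem 3).

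The upper bounds are existence statements, and we do not analyze the time needed to compute the moves.

For the upper bound we round a whole path of fractional schedules while keeping consecutive schedules close. The rounding step for a single schedule adapts the grouping, gluing, and partial coloring of [5, 11]. What is new is a convex measure of the rounding error and a refinement of the path that loses only a constant per round.

For the lower bound we encode a tree of nested intervals in the job sizes. We then force every migration to pass through a state in which all nodes of the tree are about half migrated. Nested intervals were used for a related purpose by Chuzhoy and Naor [1], and repeated doubling also drives the construction in [2]. As a by-product, our instances have an additive integrality gap of $\Omega(\sqrt{\log n/\log\log n})$.

**Organization of the paper.** Section 2 proves the lower bound. Section 3 introduces the error measure and the rounding step, and Section 4 derives the upper bound. Section 5 applies it to robust scheduling. Section 6 treats machine covering and the configuration LP. In all proofs we scale so that $T=1$.

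## 2 A lower bound on the number of spare machines

Let $L$ be a large even integer. We construct two schedules on $2^{O(L^2\log L)}$ machines that need $\Omega(L)$ spare machines. Constants hidden in asymptotic notation are absolute.

### 2.1 The jobs

Every job has one of seven roles. The intended contents of a machine are the following three *formats*:

- *line*: a start, a rod, and a deadline;
- *parking*: a parking anchor, a rod, and a token;
- *control*: a control anchor, a token, and two chips.

Choose *base sizes* for rods, deadlines, tokens, and chips within $1/1000$ of $1/4$, so that these four numbers and $1$ are linearly independent over $\mathbb Q$. Define the other three base sizes so that each format sums to $1$. By independence, no other multiset of roles sums to $1$. Hence, for some constant $\gamma>0$, all other sums lie outside $(1-\gamma,1+\gamma)$. Sufficiently close rational base sizes have the same property.

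Each job also has an integer *label* and a real *value*. Its size is its base size plus $\eta\cdot(\text{label}+\text{value})$. We take $\eta>0$ so small that this term is below $\min\{\gamma/4,1/100\}$ in absolute value. Then at most four jobs fit on a machine, and their base sizes sum to at most $1$. A format fits if and only if

$$\text{sum of labels}+\text{sum of values}\le 0. \tag{1}$$

Labels are zero unless stated otherwise.

**The tree.** Let $C=2^c$ be the least power of two with $C\ge L^3$. Put
$$M_i=C^{i+1},\qquad Q=cL,\qquad h_q=3^{-q-1}.$$
Consider a tree whose root has depth $1$ and in which every node of depth $i\le L$ has $M_i$ children. The leaves have depth $L+1$. Number the inner nodes $v=1,2,\dots$ in depth-first preorder. Let $M(v)$ be the number of children of $v$, and put $u_v=h_Q(20M_L)^{-v}$.

An inner node $v$ has a *region* $R_v=[r_v,\,r_v+5M(v)u_v]$, where $r_1=0$. Its *starting points* are $a=r_v+4ku_v$ for $0\le k<M(v)$, one for each child in order. The region of the child belonging to $a$ begins at $a+2u_v$. The region of a leaf is just this point.

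For $w>v$, the region $R_w$ has length at most $u_v$. So the child belonging to $a$ has its region inside $[a+2u_v,a+3u_v]$, and regions of incomparable nodes are disjoint.

An inner node $v$ of depth $i$ contributes:

- a start of value $a$ for each of its starting points $a$;
- $M_i$ *long* rods of value $6u_v$ and $M_i$ *short* rods of value $u_v$;
- $M_i$ tokens of label $i$ and value $6u_v$;
- $M_i$ parking anchors of label $-i$ and value $-7u_v$.

**The control jobs.** There are two *sides* $b\in\{0,1\}$. Depth $i$ belongs to side $i \bmod 2$. For each side $b$ and each *class* $q\in\{0,\dots,Q\}$ there are $C2^q$ control anchors of value $-h_q$. Such an anchor *asks for* the token label
$$\tau=\begin{cases}0&\text{if }q=0,\\ i&\text{if }q=ci\text{ for a depth }i\text{ of side }b,\\ L+1&\text{otherwise,}\end{cases}$$
and its own label is $-\tau-2b(L+2)$. Exactly $M_i$ control anchors ask for label $i\in\{1,\dots,L\}$.

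For each control anchor of class $q\ge1$ we add one token of value $0$ with the label it asks for. There are also $2C$ tokens of label $0$. Half of them are *light*, with value $0$, and half are *heavy*, with value $h_0$.

The chips of side $b$ have label $b(L+2)$. For $q=1,\dots,Q$, the side has $C2^q$ chips of *class* $q$ and value $h_q$. It also has $C2^{Q+1}$ *blank* chips of value $0$.

### 2.2 The two schedules

Each side can be scheduled in two ways.

| Machine containing | Side is *on* | Side is *off* |
|---|---|---|
| control anchor, class $0$ | two blanks, heavy token | two chips of class $1$, light token |
| control anchor, class $q\ge1$ | chip of class $q$, blank, token of value $0$ | two chips of class $q+1$ (blanks if $q=Q$), a token |
| parking anchor of $v$ | short rod of $v$, token of $v$ | long rod of $v$, a token |
| start of $v$ | long rod of $v$ | short rod of $v$ |

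When a side is off, the tokens of each of its depths $i$ are shifted by one node. The control anchors asking for $i$ take the tokens of the first node of depth $i$. The parking anchors of each node take the tokens of the next node of that depth, and those of the last node take the tokens of value $0$. Tokens of label $L+1$ stay where they are. On every parking and control machine the labels sum to zero and (1) holds.

In $X$, side $1$ is on and side $0$ is off. In $Y$ it is the other way round.

It remains to define the deadlines. A start of value $a$ with a rod of value $\ell$ represents the interval $[a,a+\ell)$. Sort the right endpoints of the intervals of $X$, and likewise those of $Y$. Let $d_k$ be the larger of the two $k$-th endpoints, and create a deadline of value $-d_k$. For a line machine, (1) reads $a+\ell\le d_k$. So both schedules can be completed to makespan at most $1$.

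The number $m$ of machines equals the number of starts and anchors, which is $2^{O(L^2\log L)}$.

### 2.3 Every migration needs many machines

Consider a schedule of makespan at most $1$ on $m+s$ machines, where $1\le s\le L$. Call a machine *regular* if it holds a format. The base sizes sum to $m$, and each irregular machine leaves base capacity at least $\gamma$ unused. Hence

$$\text{only }O(s)\text{ jobs lie on irregular machines.} \tag{2}$$

Let $\mathrm{cov}(x)$ count the line machines whose interval contains $x$. Let $S(x)$ count the starts of value at most $x$, and let $D(x)=|\{k:d_k\le x\}|$. By the choice of the deadlines,
$$S(x)-D(x)=\max\{\mathrm{cov}_X(x),\mathrm{cov}_Y(x)\}.$$
A line machine with $d_k\le x$ uses a start of value at most $x$ but does not cover $x$. So (2) gives $\mathrm{cov}(x)\le S(x)-D(x)+O(s)$.

In $X$ and $Y$, the intervals of a node lie in its region and cover any point at most twice. A leaf is covered once by each ancestor whose side is on, and by no other node. Therefore

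$$\mathrm{cov}(x)=O(L)\text{ for all }x,\qquad \mathrm{cov}(x)\le L/2+O(s)\text{ for every leaf }x. \tag{3}$$

Call an inner node $v$ *active* if at least $M(v)/4$ line machines combine a start of some node $w\ge v$ with a rod of value at least $6u_v$.

**Lemma 1.** *If all inner nodes are active, then $s=\Omega(L)$.*

*Proof.* Fix $v$ and consider the intervals that make it active. Discard those whose start belongs to the subtree of a later sibling of $v$, of a later sibling of an ancestor of $v$, or of the last child of $v$.

There are at most $2M(v)/C+1$ such subtrees. Each has a region of length at most $u_v$, so all intervals discarded for it cover the right end of that region. By (3), we discard $O(LM(v)/C)<M(v)/4$ intervals. At least one remains.

A remaining interval has length at least $6u_v$, and there are two cases. If its start is a starting point $a$ of $v$, it contains $[a+2u_v,a+3u_v]$. Otherwise it begins in $[a+2u_v,a+3u_v]$ for a starting point $a$ other than the last, and then it contains $[a+6u_v,a+7u_v]$. In both cases it begins in $R_v$, contains the region of a child of $v$, and begins outside that child's region.

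Apply this to the root, then to the child obtained, and so on. We reach a leaf and collect $L$ intervals containing it. They are distinct, since each begins outside a region in which all later ones begin. Now (3) gives $L\le L/2+O(s)$. ∎

**Lemma 2.** *Every migration from $X$ to $Y$ with $s\le L$ spare machines passes through a schedule in which all inner nodes are active.*

*Proof.* Count the light tokens that share a machine with an anchor of side $0$ and class $0$. This number is $C$ in $X$ and $0$ in $Y$, and one move changes it by $O(L)$. Fix a schedule in which it is $C/2\pm O(L)$.

On a regular parking or control machine, the values sum to more than $-1$. By (1), its labels therefore sum to at most $0$. The labels of all jobs sum to zero, and each is $O(L)$ in absolute value. So (2) implies that only $O(L^2)$ regular machines have a negative label sum.

Call a regular machine *proper* if its label sum is zero, and call a job *stray* if its machine is not proper. There are $O(L^2)$ stray jobs. A proper parking machine of depth $i$ holds a token of label $i$. A proper control machine holds two chips of its own side and a token with the label it asks for. We now count chips, tokens, and rods in turn.

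*Chips.* Fix a side and a class $q\ge1$. Let $o_0\le C/2+O(L)$ be the number of its proper machines of class $0$ with a light token. Let $o_q$ be the number of its proper machines of class $q$ without a chip of class $q$.

Give weight $2^{-p}$ to each chip of this side of class $p\le q$, and weight zero to all others. The total weight is $qC$. By (1), the proper machines of this side carry the following weights:

- A machine of class $0$ carries at most $1$, and nothing if its token is heavy.
- A machine of class $p\in\{1,\dots,q\}$ carries at most $2^{-p}$.
- The $o_q$ machines above, and the machines of class greater than $q$, carry nothing.

Thus $qC\le o_0+qC-2^{-q}o_q+O(L^2)$, and so
$$o_q\le \big(\tfrac12+O(1/L)\big)\,C2^q. \tag{4}$$

*Tokens.* Let $v$ be the $j$-th node of depth $i$. There are $jM_i$ tokens of label $i$ and value at least $6u_v$. Proper parking machines of earlier nodes hold at most $(j-1)M_i$ of them, and those of later nodes hold none. A proper control machine holding one is of class $ci$, lies on the side of depth $i$, and has no chip of class $ci$. By (4), at least $(\frac12-O(1/L))M_i$ of these tokens lie on proper parking machines of $v$. Those machines have no room for a rod of value $6u_v$ or more.

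*Rods.* There are $2\sum_{w<v}M(w)+M_i$ rods of value at least $6u_v$. Regular machines with a start or parking anchor of a node $w<v$ hold at most $2\sum_{w<v}M(w)$ of them. Proper parking machines of $v$ hold at most $(\frac12+O(1/L))M_i$, and those of later nodes hold none. Only $O(L^2)$ are stray. Hence at least $M_i/4$ lie on line machines with starts of nodes $w\ge v$. ∎

The two lemmas show that $\Omega(L)$ spare machines are needed. To reach any larger $m$, add machines that hold one job of size $1$ each, and regard this as a fourth format.

**Theorem 1.** *For every sufficiently large $m$, there are two schedules on $m$ machines, of makespan at most $T$ and with all jobs larger than $T/5$, such that every migration between them uses $\Omega(\sqrt{\log m/\log\log m})$ spare machines.*

## 3 A stable measure of missing space

A *pattern* is a finite multiset of *slots* with sizes in $(0,1]$ and total size at most $1$. We regard multisets of sizes as measures. For a finitely supported signed measure $\alpha$ on $(0,1]$, let $\alpha(t)$ be its mass on $[t,1]$, and put $\alpha(t)=0$ for $t>1$.

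A slot can hold a job of at most its size. It can also be split into two slots of half its size. We write $\alpha\preceq d$ if there is a finitely supported nonnegative measure $\pi$, called a *plan*, such that

$$\alpha(t)\le d+2\pi(2t)-\pi(t)\qquad\text{for all }t\in(0,1]. \tag{5}$$

If $\alpha$ is the jobs minus the slots, this says that the jobs fit fractionally once we add $d$ slots of size $1$ and split the slots listed in $\pi$. Since (5) is linear, such relations can be added and multiplied by nonnegative numbers.

*Size class* $i\ge0$ is the interval $(2^{-i-1},2^{-i}]$. We use two facts.

(a) If $\alpha$ is supported in size class $i$ and $\alpha(t)\le D$ for all $t$, then $\alpha\preceq 2^{-i}D$. Take the plan with mass $2^{j-i}D$ at $2^{-j}$ for $0\le j<i$. The right side of (5) then equals $D$ for $t\le2^{-i}$ and $0$ otherwise.

(b) If $P'$ arises from $P$ by *gluing* two slots of size $x$ into one of size $2x$, then $P-P'\preceq0$. Take the plan with mass $1$ at $2x$.

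We need the partial coloring theorem of Lovett and Meka. The following form follows from theirs by rescaling and letting their accuracy parameter tend to zero.

**Lemma 3 ([8]).** *Let $x\in[0,1]^k$, and let vectors $a_j\in\mathbb R^k$ and numbers $\lambda_j\ge0$ satisfy $\sum_j e^{-\lambda_j^2/16}\le k/16$. Then some $y\in[0,1]^k$ has at least $k/2$ integral coordinates and satisfies $|\langle a_j,y-x\rangle|\le\lambda_j\|a_j\|_2$ for all $j$.*

The next lemma is our version of one round of [5]. We need part (ii) for all weights $z$ because we will later modify only some of the patterns.

**Lemma 4.** *There are constants $r_0$ and $c_0$ with the following property. Let $r\ge r_0$, let $P_1,\dots,P_k$ be patterns with $k\le r$, and let $x\in[0,1]^k$. Then there are patterns $P'_1,\dots,P'_k$ and $y\in[0,1]^k$ such that*

*(i) $\sum_j y_j=\sum_j x_j$, and at most $r/16$ coordinates of $y$ are fractional;*

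*(ii) $\sum_j z_j(P_j-P'_j)\preceq c_0$ for every $z\in[0,1]^k$;*

*(iii) $\sum_j(x_j-y_j)P'_j\preceq c_0$.*

*No pattern gains slots, and the plans in (ii) and (iii) have mass at most a constant times the total number of slots.*

*Proof.* Process the size classes from small sizes to large. When class $i$ is reached, it contains at most $2^{i+1}r$ slots. Sort them in nonincreasing order and cut them into *groups* of $g_i=\lceil2^{i/2}\rceil$ slots, the last possibly smaller. Shrink every slot to the smallest size in its group.

While some pattern has two slots from one group, glue them. The new slot belongs to class $i-1$. No gluing occurs in class $0$, since $g_0=1$. Let $P'_j$ be the final patterns. Each has at most one slot from any group.

For a given $t$, the slots of class $i$ that shrink from at least $t$ to less than $t$ all lie in one group. By (a) and (b), part (ii) holds with the constant $\sum_i2^{-i}g_i$.

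Let $K$ be a large integer constant. Cut the groups of class $i$, in order, into *blocks* of $b_i=K\lceil2^{5i/8}\rceil$ groups, the last possibly incomplete. A set of groups defines a vector whose $j$-th entry counts the slots of $P'_j$ in those groups. We use the following vectors in Lemma 3:

- the all-ones vector and the vector of each complete block, with $\lambda=0$;
- the vector of each initial segment of a block of class $i$, with $\lambda=4\sqrt{\ln(K4^i)}$.

A complete block originally had at least $b_ig_i/2$ slots. So class $i$ has at most $4r2^{-i/8}/K$ complete blocks. It has at most $2^{i+1}r$ initial segments. For large $K$ and $r_0$, therefore,
$$\sum e^{-\lambda^2/16}\le 1+\sum_{i\ge0}\frac{4r2^{-i/8}+2r2^{-i}}{K}\le \frac r{256}.$$
As long as more than $r/16$ coordinates are fractional, we can apply Lemma 3 to those coordinates. After at most four applications, (i) holds.

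The vector of an initial segment has entries at most $b_i$, and they sum to at most $b_ig_i$. Its Euclidean norm is thus at most $b_i\sqrt{g_i}$. The slots of class $i$ with size at least $t$ form some complete blocks and at most one initial segment. Their weighted number therefore changes by at most
$$16\sqrt{\ln(K4^i)}\;b_i\sqrt{g_i}=O\big(\sqrt{i+1}\;2^{7i/8}\big).$$
Applying (a) and summing over $i$ gives (iii).

Finally, the plan in (a) has mass at most $D$, and in each use we may cap $D$ by the number of slots in the class. Every gluing reduces the number of slots by one. This gives the bound on the plans. ∎

## 4 The structure of migrations

Let $\nu$ be the multiset of job sizes. We first connect $X$ and $Y$ by a chain of fractional schedules and then turn the chain into moves.

### 4.1 Refining a chain

A *mixture* is a list of patterns with weights in $(0,1]$ that sum to $m$. A term is *whole* if its weight is $1$, and *fractional* otherwise. For a weighted list $U$, let $\mu_U$ be the weighted sum of its patterns.

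Two mixtures are *$r$-close* if, after deleting a common collection of whole terms, each has at most $r$ terms left. The schedules $X$ and $Y$ are mixtures with one pattern per machine and $\mu_X=\mu_Y=\nu$.

An *$(r,d)$-chain* is a sequence of mixtures from $X$ to $Y$ in which neighbors are $r$-close and every member $U$ satisfies $\nu-\mu_U\preceq d$. We call $d$ its *error*. The pair $X,Y$ is an $(m,0)$-chain.

**Lemma 5.** *If $r\ge r_0$, an $(r,d)$-chain can be turned into a $(3r/4,\,d+6c_0)$-chain with four times as many steps.*

*Proof.* Every member has at most $r$ fractional terms. Apply Lemma 4 to them, replace them by the new patterns and weights, and drop terms of weight zero. Neighbors remain $r$-close, and $X$ and $Y$ are unchanged. Every member now has error at most $d+2c_0$ and at most $r/16$ fractional terms.

Consider neighbors $U=F+G$ and $V=F+H$, where $F$ is the common whole part. The lists $G$ and $H$ have at most $r$ terms each and the same weight $w\le r$. Halve the weights in $G$ and apply Lemma 4 to obtain a list $\tilde G$. Obtain $\tilde H$ from $H$ in the same way, and put $Z=F+\tilde G+\tilde H$. Then
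$$\nu-\mu_Z=\tfrac12(\nu-\mu_U)+\tfrac12(\nu-\mu_V)+\big(\tfrac12\mu_G-\mu_{\tilde G}\big)+\big(\tfrac12\mu_H-\mu_{\tilde H}\big)\preceq d+6c_0 .$$

Let $A$ be the set of indices whose terms are whole in both $G$ and $\tilde G$. The list $\tilde G$ has weight $w/2$, and each of the two lists has at most $r/16$ fractional terms. Hence
$$w/2-r/8\le|A|\le w/2.$$
Obtain $U'$ from $U$ by replacing $P_j$ with $P'_j$ for all $j\in A$. By Lemma 4(ii), its error is at most $d+3c_0$.

Outside their common whole terms, $U$ and $U'$ have at most $|A|+r/16\le3r/4$ terms each. The mixtures $U'$ and $Z$ share $F$ and the terms indexed by $A$. What remains of either has weight at most $r/2+r/8$ and at most $r/8$ fractional terms, so it has at most $3r/4$ terms.

Define $V'$ symmetrically, and replace the step $U,V$ by $U,U',Z,V',V$. ∎

After $O(\log m)$ rounds we have an $(r_0,D)$-chain with $m^{O(1)}$ steps, for an integer $D=O(\log m)$. Each pattern has at most $n$ slots, so the plans have mass $O(mn\log m)$.

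Now round all weights up to $1$. This only adds slots, so the plans stay valid. Every member becomes a multiset of at most $m+r_0$ patterns, of which all but $r_0$ occur in a given neighbor.

### 4.2 From a chain to moves

A *box* of size $x$ is an object that contains two slots of size $x/2$. A *layout* consists of a multiset of patterns, a multiset of boxes, and $D+8$ further patterns that each have a single slot of size $1$. Every pattern gets its own machine, and one more machine is kept empty.

A *placement* puts every job and every box into its own slot of at least its size. Sizes at least double from a box to the box containing it, so the nesting has no cycles. By induction, the jobs inside a slot have total size at most that of the slot. Thus a placement yields a schedule of makespan at most $1$.

A layout is *roomy* if, for every $t\in(0,1]$, the slots of size at least $t$ outnumber the jobs and boxes of size at least $t$ by two or more. Matching in sorted order shows that a roomy layout has a placement, even when any two of its slots are forbidden.

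Let $\mu$ be the sum of the layout's patterns without the $D+8$ further ones, and let $B$ be its multiset of boxes. Suppose that a plan $\pi$ certifies $\nu-\mu\preceq D$ and that
$$|B(t)-\pi(t)|\le2\quad\text{for all }t. \tag{6}$$
Then (5) gives $\nu(t)+B(t)\le\mu(t)+D+6+2B(2t)$, so the layout is roomy.

**Lemma 6.** *Any two placements of a layout are connected by a migration whose length is polynomial in the number of jobs and boxes. Two roomy layouts that differ by one added pattern or one added box have placements yielding the same schedule.*

*Proof.* An object can be transferred to an empty slot that fits it by moving the jobs it contains one by one. Throughout, each load lies between its values in the placements before and after the transfer.

For every misplaced object, draw an arc from its present slot to its target slot. These arcs form disjoint paths and cycles. Execute each path from its end. For a cycle, first transfer one object to the empty machine. This proves the first statement.

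If a pattern is added, any placement of the smaller layout is also a placement of the larger one. If a box is added, choose a placement of the larger layout that leaves both slots of this box empty. Deleting the box gives a placement of the smaller layout. ∎

**Theorem 2.** *Any two schedules of $n$ jobs on $m$ machines, both of makespan at most $T$, are connected by a migration with $O(\log m)$ spare machines and $\mathrm{poly}(n,m)$ moves.*

*Proof.* To a member of the chain with plan $\pi$, associate the layout with its patterns and with boxes given by $B(t)=\lfloor\pi(t)\rfloor$. For $X$ and $Y$ take $\pi=0$. We connect the layouts of neighbors through roomy layouts, changing one pattern or box at a time.

Let the two plans be $\pi$ and $\pi'$. First add the missing patterns of the second member. Both plans are valid for the union, and hence so is every convex combination of them.

Go from $\pi$ to $\pi'$ along a line segment, in steps that change $\pi(t)$ by at most $1$ for all $t$. In one step, the corresponding box multisets $B$ and $B'$ satisfy $|B(t)-B'(t)|\le1$. Change $B$ into $B'$ one box at a time, treating the sizes in decreasing order.

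Once all sizes at least $\tau$ have been treated, the number of boxes of size at least $t$ is
$$B'(t)\ \text{ for }t\ge\tau,\qquad B(t)+B'(\tau)-B(\tau)\ \text{ for }t<\tau.$$
Both are within $1$ of $B(t)$. While one size is being treated, these counts change monotonically. So (6) holds throughout. Finally, remove the patterns that are absent from the second member.

Lemma 6 turns this sequence of layouts into a migration from $X$ to a schedule that equals $Y$ up to the names of the machines. Using the empty machine, we then move the contents of whole machines to their proper places.

At most $m+2r_0+D+9$ machines are in use at any time. The length of the chain and the masses of the plans are polynomial, and hence so is the number of moves. ∎

## 5 Maintaining robust solutions one move at a time

For online use, the cost of a migration must be proportional to that of the reassignment it carries out. A small tolerance in the load achieves this and also removes the dependence on $m$. We use the theorem of Hoberg and Rothvoss [5]: jobs that have a fractional packing into configurations of total weight $w$ can be packed on $w+O(\log(w+2))$ machines.

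**Theorem 3.** *Let $0<\varepsilon\le1/2$. Let $X$ and $Y$ have makespan at most $T$, and let $W$ be the total size of the jobs that they assign differently. With $O(\log(1/\varepsilon))$ spare machines, $X$ can be turned into $Y$ by moves of total size $\mathrm{poly}(1/\varepsilon)\cdot W$ during which no load exceeds $(1+\varepsilon)T$.*

*Proof.* We obtain the load bound $1+3\varepsilon$, which suffices after rescaling $\varepsilon$. Call a job *big* if it is larger than $\varepsilon$, and *small* otherwise. Only $k\le2W/\varepsilon$ machines lose or gain a big job.

*Big jobs.* For now consider only the big jobs on these $k$ machines, and assume $k>0$. Round their sizes up to multiples of $\varepsilon^2$. There are $d=O(\varepsilon^{-2})$ rounded sizes, and both schedules fit into capacity $1+\varepsilon$.

Let $\nu$ be the multiset of rounded sizes, and let $P_1,\dots,P_{2k}$ be the machine contents in $X$ and $Y$. The two schedules are integral points of
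$$\Pi=\Big\{x\in[0,1]^{2k}:\ \sum_jx_jP_j=\nu,\ \ \sum_jx_j=k\Big\}.$$
A coordinate is *settled* for $x,x'\in\Pi$ if they have the same integral value there.

Suppose $x$ and $x'$ have at most $d+2$ fractional coordinates each. Consider the points $z\in\Pi$ that keep the settled coordinates and satisfy
$$\big\langle z-\tfrac12(x+x'),\,x-x'\big\rangle=0 .$$
This polytope contains the midpoint, and any vertex $z$ of it has at most $d+2$ fractional coordinates. Let $I$ be the set of coordinates on which $x$ and $x'$ are integral and different. The added equation gives $\sum_{j\in I}|z_j-x_j|=|I|/2\pm O(d)$. So if $x,x'$ have $r$ unsettled coordinates, then each of the pairs $x,z$ and $z,x'$ has at most $r/2+O(d)$.

After $\lceil\log_2k\rceil$ rounds of such insertions, we have $O(k)$ points, and neighbors have $O(d)$ unsettled coordinates. For each point, fill the patterns of weight $1$ with jobs and pack the remaining jobs by [5]. This gives a schedule on $k+O(\log d)$ machines.

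Neighboring schedules have the same rounded contents on all but $O(d)$ machines. Theorem 2, applied to those machines, connects them using $O(\log d)$ further machines and $\mathrm{poly}(1/\varepsilon)$ moves. At the end we permute machines, and jobs of equal rounded size, using one empty machine and $O(k/\varepsilon)$ moves. In total we make $k\cdot\mathrm{poly}(1/\varepsilon)$ moves of big jobs.

*Small jobs.* Before a big job moves to a machine, we remove all small jobs from that machine. Each goes to another machine of load at most $1$ among the $k$ machines and the spares. Such a machine exists because their total load is at most $k$. This costs $O(1)$ per move of a big job and keeps all loads at most $1+\varepsilon$.

Afterwards the big jobs are in place, and the misplaced small jobs have total size at most $W+k$. Treat the $m$ original machines in turn, bringing in their missing jobs one by one. Whenever the load of the current machine exceeds $1+2\varepsilon$, remove misplaced jobs from it until its load is at most $1+\varepsilon$. Each goes to some other machine of load at most $1$.

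A machine has load at most $1+\varepsilon$ when its turn begins. So each such removal moves size at most $3\varepsilon$ and follows the arrival of size more than $\varepsilon$. Correctly placed jobs never leave. This phase therefore costs at most $4(W+k)$, keeps all loads at most $1+3\varepsilon$, and ends in $Y$. ∎

Apply Theorem 3 to every reassignment of the robust PTAS in [14]. An arriving job is placed after the migration, and a departing job is removed before it.

**Corollary 1.** *For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate makespan schedule can be maintained under arrivals and departures by single moves, with reassignment factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$. It uses $O(\log(1/\varepsilon))$ spare machines, which are empty between updates. During an update, no load exceeds $1+\varepsilon$ times the larger of the optima before and after that update.*

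The number of spare machines in Theorem 3 cannot be made independent of $\varepsilon$. For each instance of Theorem 1 and small enough $\varepsilon$, the capacities $1$ and $1+\varepsilon$ admit the same sets of jobs.

## 6 Machine covering and beyond

In machine covering, all loads in $X$ and $Y$ are at least $T$. There are no spare machines and no upper bounds on the loads. A machine is *down* while its load is below $T$.

**Theorem 4.** *If two covering schedules have at most $k$ jobs on each machine, one can be turned into the other by single moves with $O(k\log m)$ machines down at any time. Already for $k=4$, it can be necessary that $\Omega(\sqrt{\log m/\log\log m})$ machines are down simultaneously.*

*Proof.* Cap all sizes at $1$, and add jobs of size zero until each machine has exactly $k$ jobs. Replace each size $p$ by $k+1-p$, and use the capacity $k(k+1)-1$. No $k+1$ jobs fit, and $k$ jobs fit exactly when their original sizes sum to at least $1$.

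Apply Theorem 2, keeping the contents of the $s=O(\log m)$ spare machines physically on machine $1$. At most $ks$ original machines have fewer than $k$ jobs in the simulated migration. All other machines are covered.

For the lower bound, replace $\eta$ by $-\eta$ in Section 2. A format now covers a machine exactly when (1) holds. Call such a machine regular, and suppose that at most $s$ machines are down. Each of those holds at most four jobs, and together they lack base size at most $s$. An irregular covered machine with $j$ jobs has base load $1+\Omega(j)$. The base sizes sum to $m$, so (2) holds. Lemmas 1 and 2 use only (1) and (2), and they apply unchanged. ∎

The line machines alone give a bound for the configuration LP. This LP minimizes the total weight of feasible configurations, subject to covering every job size with its multiplicity.

**Theorem 5.** *For infinitely many $n$, there are bin packing instances with $n$ items, all larger than $1/5$, whose optimum exceeds the value of the configuration LP by $\Omega(\sqrt{\log n/\log\log n})$.*

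*Proof.* Take the starts and deadlines of Section 2. For each inner node $v$, take $M(v)/2$ long and $M(v)/2$ short rods. Let $m'=n/3$ be the number of starts. Giving weight $1/2$ to each line machine of $X$ and of $Y$ yields an LP solution of value $m'$.

Consider a packing into $m'+s$ bins with $1\le s\le L$. Statements (2) and (3) hold as before. There are $\sum_{w<v}M(w)+M(v)/2$ rods of value at least $6u_v$, but only $\sum_{w<v}M(w)$ starts of nodes before $v$. So every node is active, and Lemma 1 gives $s=\Omega(L)$. ∎

It remains open where between the bounds of Theorems 1 and 2 the true number of spare machines lies. We also do not know whether the dependence on $k$ in Theorem 4 can be removed.
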